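# Exact Solution of Box-Constrained Linear Complementarity Problems with H₊-Matrices of Bounded Treewidth at a Nearly Linear Cost Independent of Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $H$-matrix of order $n$ with positive diagonal, having half-bandwidth $w$ or a given tree decomposition of width $w$. A deterministic method is presented that solves the linear complementarity problem for $A$ exactly, with one-sided or two-sided bounds, in $O(nw^2\log^6n)$ real arithmetic operations and comparisons. This is within a polylogarithmic factor of band Gaussian elimination. The bound does not depend on the data, and in particular not on how close the Jacobi spectral radius is to one. For dense matrices of this class, a randomised version that also uses square roots needs $O(n^{2.41})$ operations.

**AMS subject classifications:** 90C33, 65F05, 65Y20

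**Key words:** Linear complementarity problem, $H$-matrix, box constraints, Gaussian elimination, treewidth.

## 1. Introduction

For a linear system $Ax=b$ with an $M$-matrix, eliminating a few off-diagonal entries speeds up the classical iterations [11,16]. Completing the elimination gives the exact solution, and for half-bandwidth $w$ this takes $O(nw^2)$ operations whatever the entries are. Liu and Li [14] transferred partial elimination to the linear complementarity problem

$$x\ge0,\qquad Ax-f\ge0,\qquad x^\top(Ax-f)=0, \tag{1.1}$$

and Miao and Zhang [15] continued their work. The pivot in [14] is legitimate because, for an $M$-matrix, $f_1>0$ forces equality in the first row [12]. That paper ends with an experiment in which the preconditioned matrix is only an $H$-matrix, and for such matrices the sign test fails.

We ask what it costs to carry the elimination to the end for every $H$-matrix with positive diagonal ($H_+$-matrix). We allow bounds $\underline x<\overline x$, possibly infinite, and seek $x$ such that

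$$\underline x\le x\le\overline x,\qquad (Ax-f)_i\ge0\ \text{ if }x_i<\overline x_i,\qquad (Ax-f)_i\le0\ \text{ if }x_i>\underline x_i. \tag{1.2}$$

Chandrasekaran [4] solved (1.1) for $M$-matrices with at most $n$ pivots, and Pang and Chandrasekaran [18] did so for $H_+$-matrices. For symmetric problems with bounds, Pang and Han [19] obtain $O(n^3)$ operations, and $O(n^2)$ in the tridiagonal case. Tridiagonal $M$-matrices admit a linear count [7], while the block tridiagonal case was treated iteratively in [6]. The general pivoting methods inspect all residuals after each pivot, so their cost is quadratic in $n$ even for fixed $w$. Nearly linear methods are known for certain symmetric $M$-matrices [5], and for linear and quadratic programs of small treewidth [8,10]. Their costs depend on the accuracy and on the numerical range of the data. For dense matrices, the closest subcubic exact result that we know is the $O(n^{2.5286})$ computation of Gittins indices [9], which is a parametric $M$-matrix problem.

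We prove that (1.2) can be solved exactly for every $H_+$-matrix in $O(nw^2\log^6n)$ operations, given a tree decomposition of width $w$ (Theorem 4.1). Without sparsity, $O(n^{2.41})$ operations suffice if randomisation and square roots are allowed (Theorem 4.2). We count operations on exact real numbers, and make no claim about bit lengths or rounding errors.

Like Tardos [20] and Orlin [17], we fix variables as an approximation improves. The main difficulty is that, for an ill-conditioned matrix, an index can stay undecided over arbitrarily many orders of accuracy (Example 5.1). Two devices overcome this. One is a variant of the homotopy in [18], with added diagonal terms that confine each monitored quantity to a polynomial range. The other is a grouping of undecided indices, in which one constraint stands in for several others. The linear algebra is nested dissection [13], maintained implicitly in the spirit of [8].

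Section 2 contains preliminaries and the method, and Section 3 proves finite convergence. Section 4 compares the cost with that of Gaussian elimination. Examples and conclusions follow in Sections 5 and 6.

## 2. Preliminaries and the New Method

An $H_+$-matrix is one that positive row scaling brings to the form $I-B$, where $B$ has zero diagonal and $\rho(|B|)<1$. The graph of $A$ joins $i\ne j$ if $a_{ij}\ne0$ or $a_{ji}\ne0$. Tree decompositions have $O(n)$ bags and width $w\ge1$. For a band matrix the bags are $\{i,\dots,i+w\}$. We write $r=f-Ax$, and similarly $r^*=f-Ax^*$ and so on.

### 2.1. A standard form

An index has *type* $\sigma_i=\pm1$ if it is subject to

$$\sigma_ix_i\ge0,\qquad \sigma_ir_i\le0,\qquad x_ir_i=0.$$

It is *free* if it is subject to $r_i=0$, and *pinned* if it is subject to $x_i=0$. For an index set $S$, the members of each type form $S_+$ and $S_-$.

**Lemma 2.1.** *Problem (1.2) reduces to a problem of order $4n$ and width at most $4w+3$, whose matrix is an $M$-matrix with positive row and column sums and whose indices are typed or free. The reduction requires two linear solves of that order and width.*

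*Proof.* Write the problem as $x=\min(\overline x,\max(\underline x,Bx+f))$, and split $B=B^+-B^-$ into positive and negative parts. The vector $(x,-x)$ solves the problem of the same form with

$$B'=\begin{pmatrix}B^+&B^-\\B^-&B^+\end{pmatrix}\ge0,\quad f'=(f,-f),\quad \underline x'=(\underline x,-\overline x),\quad \overline x'=(\overline x,-\underline x).$$

If $v>0$ and $|B|v<v$, then $B'(v,v)<(v,v)$. Hence $\rho(B')<1$ and that solution is unique.

Split the equation into $z=\max(\underline x',B'x'+f')$ and $x'=\min(\overline x',z)$. Each unknown now has at most one finite bound, which we shift to zero. The matrix $A'=\begin{pmatrix}I&-B'\\-I&I\end{pmatrix}$ is a nonsingular $M$-matrix. Finally, scale its rows by $A'^{-\top}\mathbf1$ and its columns by $A'^{-1}\mathbf1$. □

From now on $A$, $f$ and $n$ refer to this form, $x^*$ is the solution, and

$$N=n+1,\qquad \Lambda=100N^5.$$

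Each condition above reads $r_i\in\beta_i(x_i)$ for a maximal monotone graph $\beta_i$. Every problem $r\in\beta(x)$ of this kind has a unique solution, since its Jacobi map contracts the maximum norm. The *defect* of $x$ is the least $\|g\|_1$ with $r-g\in\beta(x)$. The minimising $g$ vanishes at pinned indices. The next lemma is the discrete form of a classical $L^1$ estimate [3].

**Lemma 2.2.** *If $b=r-g\in\beta(x)$ and $b'=r'-g'\in\beta(x')$, then $\|b-b'\|_1\le\|g-g'\|_1$. In particular, the $1$-norm distance from $r$ to the residual of the solution is at most twice the defect of $x$.*

*Proof.* Let $\xi_i$ be the sign of $x_i-x_i'$, or of $b_i-b_i'$ if $x_i=x_i'$. Monotonicity gives $\xi^\top(b-b')=\|b-b'\|_1$, and column dominance gives $\xi^\top A(x-x')\ge0$. Now use $A(x-x')+b-b'=g'-g$. □

### 2.2. A metric on the indices

Add an index $0$. Put $q_{ij}=-a_{ij}$ for $i\ne j$, let $q_{i0}$ be the $i$th row sum of $A$, and let $q_{0j}$ be its $j$th column sum. Define

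$$(Ly)_i=\sum_{j\ne i}q_{ij}(y_i-y_j),\qquad 0\le i\le n.$$

Then $L$ is irreducible and has zero row and column sums. Vectors in $R^n$ are extended by $y_0=0$. For them, $(Ly)_i=(Ay)_i$ when $i\ge1$, and $\|Ly\|_1\le2\|Ay\|_1$.

Give the edge $ij$ the weight $q_{ij}+q_{ji}$. Let $c(i,j)$ be the maximum, over paths from $i$ to $j$, of the least weight on the path. Run Kruskal's algorithm in decreasing order of weight. When an edge of weight $c$ joins two components, place them side by side on the real line, with a gap $1/c$ between them. Let $d$ be the resulting distance. The largest gap between $i$ and $j$ is $1/c(i,j)$, so

$$1/c(i,j)\le d(i,j)\le n/c(i,j). \tag{2.1}$$

"Lipschitz" refers to $d$, and *neighbours* in a set are consecutive members on this line. A Lipschitz inequality holds on a set as soon as it holds for all neighbours.

**Lemma 2.3.**

*(a) Every $y\in R^N$ is $2N\|Ly\|_1$-Lipschitz.*

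*(b) If $y$ is $t$-Lipschitz, then $\|Ly\|_1\le N^3t$.*

*(c) Suppose $0\le\psi\le1$ and $(L\psi)_m\le0$ for all $m\ne k$. Then for $i\ne k$ and all $j$,*

$$|(L\psi)_i|\le \frac{N^3}{d(i,k)},\qquad |\psi_i-\psi_j|\le4N^4\,\frac{d(i,j)}{d(i,k)}.$$

*Proof.* (a) Let $L^\top\omega=\mathbf e_i-\mathbf e_j$ with $\omega_j=0$. The maximum principle gives $0\le\omega\le\omega_i$. By the Cauchy–Schwarz inequality along a path,

$$\omega_i=\omega^\top L\omega=\tfrac12\sum_{k,m}q_{km}(\omega_k-\omega_m)^2\ge \frac{c(i,j)\,\omega_i^2}{2n}.$$

Thus $\omega_i\le2n\,d(i,j)$, and $y_i-y_j=\omega^\top Ly$ gives the claim.

(b) By (2.1), $q_{ij}d(i,j)\le n$.

(c) Let $C$ consist of $i$ and all $m$ with $c(i,m)>c(i,k)$. The edges leaving $C$ have total weight $c_C\le N^2c(i,k)\le N^3/d(i,k)$. We have

$$\sum_{m\in C}(L\psi)_m=\sum_{m\in C,\ l\notin C}(q_{lm}\psi_m-q_{ml}\psi_l)\ge-c_C.$$

All terms on the left are nonpositive, which proves the first bound. It also follows that $\|L(\psi\mathbf1_C)\|_1\le2c_C$, so (a) gives the second bound for $j\in C$. For $j\notin C$ it holds because $d(i,j)\ge d(i,k)/n$. □

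### 2.3. The method

The method keeps a partition of the indices into four sets $Z,F,P,D$, with $0\in Z$. The indices in $Z$ and $F$ are decided, and those in $U=P\cup D$ are not. The *base point* $x^b$ solves the linear system in which $Z\cup P$ is pinned and $F\cup D$ is free.

The set $U$ is divided into *groups*. In each group the members of one type lie in $P$. Those of the other type lie in $D$ and are called *wards*. Each group has a *core*, which is a set of its $P$-members at least half as numerous as its wards. Some indices are marked *young*, and $Y$ denotes their number.

For $T\subseteq P$, let $\Pi(T)$ be the problem in which $Z\cup(P\setminus T)$ is pinned, $F$ is free, and the indices of $T\cup D$ keep their types. Denote its solution by $x^T$ and its defect by $\operatorname{def}_T$, and put

$$\varepsilon(T)=\|r^T_{P\setminus T}\|_1.$$

The method runs in phases. Each starts with a number $M$ and the following invariants.

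* **(I1)** $x^*=0$ on $Z$ and $r^*=0$ on $F$. Hence $x^P=x^*$.
* **(I2)** $\varepsilon(\emptyset)\le M$ and $\|r^*_U\|_1\le M$.
* **(I3)** If a ward $j$ is not young and $i$ is in the core of its group, then $|x_i^*-x_j^*|\ge\Lambda M\,d(i,j)$.

Lemma 2.2 gives

$$\bigl|\,\varepsilon(T)-\|r_{P\setminus T}\|_1\bigr|\le\operatorname{def}_T(x). \tag{2.2}$$

Take $x=x^\emptyset$ in (2.2), and note also that $\operatorname{def}_P(x^T)\le\varepsilon(T)$. We obtain

$$\varepsilon(T)\le\varepsilon(\emptyset)\le M,\qquad \|r^T-r^*\|_1\le2M. \tag{2.3}$$

**Algorithm 2.1.**

1) Let $Z=\{0\}$, let $F$ consist of the free indices, and put the others in $P$ as singleton groups. Set $M=\infty$.
2) If no index is young, compute $R$ with $\|r^b_P\|_1\le R\le n\|r^b_P\|_1$. If $R=0$, return $x^b$. Otherwise replace $M$ by $\min(M,R)$.
3) Set $e=M/\Lambda^{10}$ and $T=\emptyset$. For $\eta=M,M/2,\dots$, ending with the first $\eta\le e/(13n)$, compute $x=\mathrm{SOLVE}(T,\eta)$ and replace $T$ by $\mathrm{GROW}(T,x,\eta)$.
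4) With the last $\eta$, compute $x=\mathrm{SOLVE}(T,\eta)$ and call $\mathrm{REGROUP}(x)$. Set $M=\Lambda^3e$ and start a new phase at Step 2.

The three subroutines are specified below, each with its analysis.

## 3. Convergence Analysis

We assume (I1)–(I3) at the start of a phase and restore them in Lemma 3.8.

**Lemma 3.1.** *Step 2 preserves the invariants, and a point returned there is $x^*$. If no index is young and $R>0$, then afterwards $\varepsilon(\emptyset)\ge M/n$.*

*Proof.* Suppose no index is young. By (2.3) and Lemma 2.3(a), $x^\emptyset-x^*$ is $8NM$-Lipschitz. Since $x^\emptyset$ vanishes on the cores, (I3) shows that it is nonzero at every ward. Thus $x^\emptyset=x^b$. This also holds in the first phase, which has no wards.

Hence $\varepsilon(\emptyset)=\|r^b_P\|_1$. Lemma 2.2 for $\Pi(P)$, with $g=r^b$ on $P$ and $g=0$ elsewhere, gives $\|r_U^*\|_1\le\|r_P^b\|_1$. If $R=0$, then $x^b$ solves $\Pi(P)$. □

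### 3.1. Solving a restricted problem

SOLVE first selects the constraints to enforce. Put $\bar Z=Z\cup(P\setminus T)$ and $\mu=\Lambda M$. Let $E$ consist of $T$, the young wards, and the wards of all groups whose core lies in $T$. Thus

$$|E|\le3|T|+Y. \tag{3.1}$$

For $\sigma=\pm1$, while neighbours $i,j$ in $E_\sigma\cup\bar Z$ satisfy $\sigma(x_i^b-x_j^b)>\mu\,d(i,j)$, delete $i$ from $E$. The *relaxed problem* is $\Pi(T)$ with all indices outside $E\cup\bar Z$ made free.

**Lemma 3.2.** *We have $\|r^b_U\|_1\le9M$, and $x^T-x^b$ is $\mu$-Lipschitz. The deletion rule never selects an index of $\bar Z$. If $x$ has defect at most $\eta\le M$ in the relaxed problem, then $\operatorname{def}_T(x)\le\eta$.*

*Proof.* In the system defining $x^b$, the point $x^\emptyset$ has defect $\|r_D^\emptyset\|_1\le3M$. Hence $\|r^b-r^*\|_1\le8M$ and $\|r^b_U\|_1\le9M$.

Consider any $x$ with $\|r-r^*\|_1\le4M$ that vanishes on $\bar Z$. Both $x-x^*$ and $x-x^b$ are $\mu/2$-Lipschitz. By (I3), $\sigma_jx_j>0$ for every ward that was never in $E$. Also $\sigma x_i>\sigma x_j$ whenever $i$ is deleted on account of $j$.

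For $x=x^T$ this shows that $x^T_i\ne0$ at every omitted constraint. So no deleted index lies in $\bar Z$, and $x^T$ solves the relaxed problem. A point with relaxed defect at most $M$ therefore has $\|r-r^*\|_1\le4M$. It satisfies the omitted bounds, by backward induction on the deletions. □

On $E_+\cup\bar Z$ put $\ell=-x^b$, and on $E_-\cup\bar Z$ put $u=-x^b$. Both are $\mu$-Lipschitz. Extend them along the line by linear interpolation, and by constants beyond the ends.

In the unknown $y=x-x^b$, we impose $y_i\ge\ell_i+\theta$ on $E_+$ and $y_i\le u_i$ on $E_-$, and lower $\theta$ to $0$. Throughout, $\bar Z$ is pinned and the indices outside $E\cup\bar Z$ are free.

For $i\in E$, let $i'$ be a nearest point of $E_{-\sigma_i}\cup\bar Z$. With $\tau=\eta/(2n)$, define

$$\delta_i=d(i,i'),\qquad \kappa_i=\frac{\tau}{\Lambda\mu\delta_i},\qquad \gamma_i=u_i-\ell_i,\qquad \theta_i=\gamma_i+\frac{\Lambda\mu}{\kappa_i}.$$

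Since $\sigma_i(x^T_i-x^T_{i'})\ge0$, we have $\gamma_i\ge-2\mu\delta_i$. In particular $\theta_i>\max(\gamma_i,0)$.

Attach to $i$ a *spring* with force $\varphi_i=\kappa_i(y_i-\alpha_i)$. Its anchor is $\alpha_i=u_i$ for type $+$, and $\alpha_i=\ell_i+\theta$ for type $-$. When $\theta$ reaches $\max(\gamma_i,0)$, the force is frozen at its current value.

Start at $\theta=\max_i\theta_i$ with every $i\in E$ *held* at its bound. A held index has *slack* $s_i=\sigma_i(\varphi_i-r_i)$. When we detect $0<s_i\le\tau$, we *release* $i$: from then on $r_i-\varphi_i$, instead of $y_i$, is prescribed, and it keeps its current value. SOLVE returns the point reached at $\theta=0$.

Detection uses continuous nondecreasing *counters*. Lemma 4.2 will provide *alarms* with the following guarantee. A counter raises an alarm only after it has grown by at least $1$ since its last alarm (or the start), and it never grows by more than $3$ without one.

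The counter of $i$ is zero until $\theta=\theta_i$. At that moment, and at each alarm, we read the slack $s$. If $s\le\tau$, we release $i$ and stop its counter. Otherwise the counter subsequently grows by $6/s$ times the decrease of $s_i$.

**Lemma 3.3.** *SOLVE returns $x$ with $\operatorname{def}_T(x)\le\eta$. Each index of $E$ raises $O(\log n)$ alarms.*

*Proof.* **Monotonicity.** The derivative $v=dy/d\theta$ equals $1$ at held indices of type $+$. It equals $0$ at held indices of type $-$ and on $\bar Z$. Anchors move at rate $0$ or $1$, so $0\le v\le1$ by the maximum principle. Consequently, released indices remain within their bounds as $\theta$ decreases. At a held index $\sigma_i(Av)_i\ge0$, so its slack does not increase.

**A representation.** Assume inductively that all forces frozen so far have modulus at most $\tau$. Call $k$ a *terminal* if $y_k$ is prescribed, or if $k$ is released and its spring is not frozen. Its value $a_k$ is $y_k$ in the first case and $\alpha_k$ in the second. In both cases $a_k$ has the form $\ell_k+\theta$ or $u_k$, and on $\bar Z$ we use $u_k$.

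By superposition,

$$y=y^0+\sum_ka_k\psi^k,\qquad \sum_k\psi^k=\mathbf1,$$

where $\psi^k$ is the response to the value $1$ at terminal $k$ and $0$ at the others. Each $\psi^k$ satisfies the hypotheses of Lemma 2.3(c).

The vector $y^0$ is the response, with zero terminal values, to sources of total size at most $9M+2n\tau\le\mu$. Lemma 2.2 gives $\|Ay^0\|_1\le2\mu$.

**Frozen forces.** When spring $i$ freezes, $0\le\theta-\gamma_i\le2\mu\delta_i$. So for every $k\in E\cup\bar Z$, both $\ell_k+\theta$ and $u_k$ lie within $\mu\,d(i,k)+2\mu\delta_i$ of $\alpha_i$.

If $i$ is held, $|\varphi_i|\le\tau$ follows at once. If $i$ is released, then $a_i=\alpha_i$, and Lemma 2.3 yields

$$|y_i-y_{i'}|\le|y^0_i-y^0_{i'}|+\sum_{k\ne i}|a_k-\alpha_i|\,|\psi^k_i-\psi^k_{i'}|\le14N^5\mu\delta_i.$$

The bound at $i'$ gives $\sigma_i(y_{i'}-\alpha_i)\le3\mu\delta_i$, and the bound at $i$ gives $\sigma_i(y_i-\alpha_i)\ge0$. Therefore $|\varphi_i|\le\kappa_i\Lambda\mu\delta_i=\tau$, which completes the induction.

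**The range of a slack.** Let $i$ be held, with its spring not frozen. Then

$$r_i=r_i^b-(Ay^0)_i-\sum_{k\ne i}(a_k-y_i)(L\psi^k)_i.$$

Up to an error $\mu\,d(i,k)$, the difference $a_k-y_i$ is $0$ if $a_k$ has the same form as $y_i$, and $-\sigma_i(\theta-\gamma_i)$ if it has the other form. Let $p_i$ be the sum of $|(L\psi^k)_i|$ over terminals of the other form. Lemma 2.3(c) gives

$$|s_i-(\kappa_i+p_i)(\theta-\gamma_i)|\le(3+N^4)\mu\le\Lambda\mu/2. \tag{3.2}$$

A terminal with $d(i,k)\ge\delta_i/2$ contributes at most $2N^3/\delta_i$ to $p_i$. Any closer contributor is a released index of the same type as $i$. It has $\delta_k\ge\delta_i/2$ and contributes at most $(L\psi^k)_k\le\kappa_k\le2/\delta_i$. Thus $p_i\le\Lambda/\delta_i$.

By (3.2), $s_i>\tau$ for $\theta\ge\theta_i$, so no monitoring is needed there. At $\theta=\theta_i$,

$$s_i\le2\Lambda\mu+\Lambda^3\mu^2/\tau\le n^{O(1)}\tau.$$

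Between alarms the slack is multiplied by a factor in $[1/2,5/6]$. It therefore stays positive, and there are $O(\log n)$ alarms.

At $\theta=0$ all bounds on $E$ hold, and each index contributes at most $2\tau$ to the relaxed defect. Lemma 3.2 finishes the proof. □

### 3.2. Enlarging the restricted problem

Let $\eta_{\min}$ be the last $\eta$ of the phase. For the analysis only, define

$$K=\max\bigl(1,\ \min\{|T_0|:\ T_0\subseteq P,\ \varepsilon(T_0)\le\eta_{\min}\}\bigr)\le n.$$

GROW lists $J=\{i\in P\setminus T:|r_i|>\eta\}$ and sets $T'=T\cup J$. It then raises $\theta$ from $0$ to $1$ in the system

$$v=0\ \text{ on }Z\cup(P\setminus T'),\qquad (Av)_i=\theta|r_i|\ \text{ on }J,\qquad (Av)_i=0\ \text{ elsewhere}.$$

Each $i\in P\setminus T'$ has the counter $-(Av)_i/\eta$. At its first alarm, $i$ joins $T'$, and $(Av)_i$ is then prescribed at its current value in place of $v_i$. The output is the final $T'$.

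**Lemma 3.4.** *In each round of Step 3, $\|r_{P\setminus T}\|_1\le23K\eta$, $|T'\setminus T|\le46K$ and $\varepsilon(T')\le11K\eta$. The counters of GROW grow by at most $23K$ in total.*

*Proof.* By induction, or by (I2) in the first round, $\varepsilon(T)\le22K\eta$. The first claim then follows from (2.2).

Principal submatrices of $A$ have nonnegative inverses, so $v$ and the counters are nondecreasing. Since $\mathbf1^\top Av\ge0$, the counters total at most $\|r_J\|_1/\eta\le23K$. Also $|J|\le23K$, which bounds $|T'\setminus T|$.

Let $g$ attain $\operatorname{def}_T(x)$, and put $b=r-g$. Consider an auxiliary problem with right side $f-g$. Its graphs are those of $\Pi(P)$, except that on $P\setminus T$ we add $4\eta\operatorname{Sign}$, where $\operatorname{Sign}0=[-1,1]$. Let $\hat x$ solve it, with $\hat b=f-g-A\hat x$.

We claim that $|\hat x-x|\le v$. Suppose $z=\hat x-x-v$ has a positive maximum at $i$. Then $i\notin Z$, and row dominance gives

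$$0<(Az)_i=b_i-\hat b_i-(Av)_i.$$

If $i\in T\cup D\cup F$, then $\hat b_i\ge b_i$ and $(Av)_i=0$. If $i\in P\setminus T$, then $\hat x_i>0$, so $\hat b_i=4\eta\ge|r_i|-(Av)_i$. Both cases are impossible, and the lower bound is symmetric. In particular $\hat x=0$ on $P\setminus T'$.

Choose $T_0$ with $|T_0|\le K$ and $\varepsilon(T_0)\le\eta$. Modify $r^{T_0}$ by setting it to zero on $P\setminus T_0$ and adding $4\eta\operatorname{sign}x_i^{T_0}$ on $T_0\setminus T$. The result lies in the auxiliary graphs at $x^{T_0}$, and the modification has norm at most $(4K+1)\eta$. By Lemma 2.2,

$$\|\hat b_{P\setminus T_0}\|_1\le(4K+2)\eta.$$

On $P\setminus T'$ we have $|\hat b_i|\le|r_i|-(Av)_i\le4\eta$. On $T'\setminus T$, the distance from $\hat b_i$ to $\beta_i(\hat x_i)$ is at most $\min(4\eta,|\hat b_i|)$. Applying (2.2) to $\hat x$ gives

$$\varepsilon(T')\le\eta+\sum_{i\in P\setminus T}\min(4\eta,|\hat b_i|)\le\eta+4K\eta+(4K+2)\eta\le11K\eta.\qquad\square$$

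In Step 4 we therefore have

$$|T|=O(K\log n),\qquad \operatorname{def}_P(x)\le\eta+\|r_{P\setminus T}\|_1\le13n\eta\le e. \tag{3.3}$$

### 3.3. Deciding and regrouping

Put $\lambda=\Lambda e$ and $\lambda'=\Lambda^2e$. By (3.3), $\|r-r^*\|_1\le2e$, and $x-x^*$ is $\lambda/2$-Lipschitz. If subscripts denote phases, then

$$e_{k+1}\le e_k/\Lambda^7. \tag{3.4}$$

REGROUP clears all young marks and moves every $i\in U$ with $|r_i|>2e$ to $Z$. Such an index has $x_i=x_i^*=0$, and the remaining ones have $|r_i^*|\le4e$.

Let $V_\sigma$ consist of $Z$ and the undecided indices of type $\sigma$ that are in $P$ or are young. With $x$ fixed, apply the following rules as long as possible, giving priority to the first.

1) *Decision.* If neighbours $i,j$ in $V_\sigma$ satisfy $\sigma(x_i-x_j)>\lambda d(i,j)$, move $i$ to $F$. Call $j$ its *witness*.
2) *Merger.* If neighbours $i,j$ in $P\cup Z$ satisfy $|x_i-x_j|>\lambda'd(i,j)$, they are $P$-members of opposite types. In each of their two groups, mark one ward as young if there is one. If Rule 1 still does not apply, merge the groups.

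Rule 1 preserves (I1), since

$$\sigma(x_i^*-x_j^*)\ge\tfrac12\lambda\,d(i,j)\quad\text{and}\quad\sigma x_j^*\ge0. \tag{3.5}$$

A decided index leaves its group. The *history* of a group is the set of all singletons merged into it, including those since decided. Groups are maintained as follows.

* In a merger, the group with the larger history absorbs the other and keeps its own core. The absorbed members switch between $P$ and $D$ and are marked young.
* A group is *rebuilt* as soon as the number of members lost or absorbed since its last rebuilding exceeds one tenth of its size at that time. A majority type is put in $P$ and becomes the core, the other type goes to $D$, and all members are marked young. A new singleton counts as last rebuilt at size one.
* After this, a group without wards is dissolved into singletons, each with a new history.

If the size at the last rebuilding was $s$, the core has at least $0.4s$ members and there are at most $0.6s$ wards. So the core is as large as required.

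**Lemma 3.5.** *Over the whole run there are $O(n)$ mergers and $O(n\log n)$ markings.*

*Proof.* In a group whose history is not a singleton, the current members of either type number at most three times the historical members of the other type. This holds for a merger of two singletons, and it survives decisions and mergers of two such groups. A singleton merging with such a group has the type of that group's wards. If the group has $p\ge1$ members in $P$, that type then has at most $2p+1\le3p$ members.

At a dissolution, all historical members of one type have been decided. Hence dissolutions create at most $3n$ singletons in all, and there are at most $4n$ mergers.

Each of the at most $4n$ singletons is absorbed at most $\log_2n$ times, since its history doubles each time. Rebuildings are paid for by absorptions and decisions. Each application of Rule 2 is followed by a merger or a decision. □

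**Lemma 3.6.** *Members $i,j$ of opposite types in one group satisfy $|x_i^*-x_j^*|\ge\lambda\,d(i,j)$.*

*Proof.* For a history formed by $m\ge1$ mergers, where $m<n$, we show that some $b>0$ has three properties:

* its diameter is at most $mb/\lambda$;
* on each type, $x^*$ varies by at most $2nmb$;
* some pair of opposite types differs in $x^*$ by at least $\Lambda b/2$.

These persist when $\lambda$ decreases. For singletons take $m=b=0$.

At a merger caused by $i,j$, put $m=m_1+m_2+1$ and $b=\max(b_1,b_2,\lambda d(i,j))$. The first property is the triangle inequality. The third holds because $|x_i^*-x_j^*|\ge\lambda'd(i,j)/2$.

If both histories contain type $\sigma$, then both groups have a member in $V_\sigma$. As Rule 1 does not apply, the values of $x^*$ at these two members differ by at most $2\lambda$ times their distance, hence by at most $2nb$. This proves the second property.

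Every pair of opposite types therefore differs by at least $(\Lambda/2-4n^2)b\ge nb$, which suffices. □

**Lemma 3.7.** *Let $t>0$, $Z'=Z\cup\{i\in U:|r_i^*|>t\}$ and $Q\subseteq P\setminus Z'$. Suppose that*

$$\sigma_a(x_a^*-x_b^*)\le t\,d(a,b)\qquad\text{for all }a\in Q,\ b\in Q\cup Z'\cup U_{\sigma_a}.$$

*Then $\varepsilon(P\setminus Q)\le2N^3t$. Of the invariants, only (I1) is needed here.*

*Proof.* Put $S^\pm=Q\cup Z'\cup U_\pm$. For $a\in S^-$ and $b\in S^+$ we have $x_a^*-x_b^*\le t\,d(a,b)$. Indeed, the hypothesis applies if $x_a^*>0$ or $x_b^*<0$, and otherwise the inequality is trivial.

The $t$-Lipschitz function $z_k=\max_{a\in S^-}(x_a^*-t\,d(a,k))$ thus satisfies $z\ge x^*$ on $S^-$ and $z\le x^*$ on $S^+$. So $x^*-z$ vanishes on $Q\cup Z'$ and satisfies the bounds on $U$.

Its residual is $r^*+Az$. By Lemma 2.3(b), this is within $N^3t+nt$ in $1$-norm of the vector equal to $r^*$ on $Z'$ and zero elsewhere. Apply (2.2). □

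**Lemma 3.8.** *After REGROUP,*

$$\sigma_a(x_a^*-x_b^*)\le2\lambda'd(a,b) \tag{3.6}$$

*for every $a\in P$ and every $b$ that lies in $P\cup Z$ or originally had type $\sigma_a$. Moreover, (I1)–(I3) hold with $M=\Lambda^3e$.*

*Proof.* A ward that is not young took part in no rebuilding during this call and was never absorbed. So it shared a group with its present core at the end of the previous call. By Lemma 3.6 and (3.4), it differs in $x^*$ from each core member by at least $\Lambda^7\lambda$ times their distance. This gives (I3).

For (3.6), take $\sigma_a=+1$ by symmetry, and put

$$\Phi_b=x_a-\lambda d(a,b),\qquad \Phi'_b=x_a-\lambda'd(a,b).$$

It suffices to prove $x_b\ge\Phi'_b$. There are four cases.

* As neither rule applies, $x\ge\Phi$ on $V_+$ and $x\ge\Phi'$ on $P\cup Z$.
* An index of type $+$ moved to $F$ in this call has a witness that is either still in $V_+$ or was moved to $F$ later. Backward induction gives $x_b\ge\Phi_b$.
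* A ward $b$ of type $+$ that is not young satisfies $x_b\ge x_j+\lambda'd(b,j)\ge\Phi'_b$ for a core member $j$.
* An index $b$ of type $+$ moved to $F$ in an earlier phase satisfies $x_b\ge x_j+\lambda'd(b,j)$ for its witness $j$, by (3.4) and (3.5). Backward induction applies again.

Lemma 3.7 with $Q=P$ and $t=2\lambda'$ now gives $\varepsilon(\emptyset)\le\Lambda^3e$. Finally, $\|r_U^*\|_1\le4ne$. □

### 3.4. Finite convergence

**Theorem 3.1.** *Algorithm 2.1 returns $x^*$. Summed over all completed phases, $K+Y$ is $O(n\log n)$. In particular, there are $O(n\log n)$ phases.*

*Proof.* Lemma 3.5 bounds the sum of $Y$.

At Step 3 of phase $k$, put $t_k=e_k/\Lambda^2$. Call $a\in P$ *significant* if $|r_a^*|>t_k$, or if

$$\sigma_a(x_a^*-x_b^*)>t_k\,d(a,b)$$

for some $b$ that lies in $Z$, has $|r_b^*|>t_k$, or originally had type $\sigma_a$.

By (3.4), $4e_{k'}\le2\lambda'_{k'}\le t_k$ for $k'>k$. After any such phase $k'$, all indices with $|r_b^*|>t_k$ lie in $Z$, and (3.6) shows that $a\notin P$. So each index is significant in at most two phases.

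Among the other members of $P$, take a maximal matching of pairs of opposite types with

$$|x_i^*-x_j^*|>2nt_k\,d(i,j).$$

Let $Q$ consist of the members of $P$ that are neither significant nor matched. Lemma 3.7 gives

$$\varepsilon(P\setminus Q)\le4N^4t_k\le\eta_{\min}.$$

If $Y=0$, Lemma 3.1 rules out $Q=P$. In every case, therefore, $K\le Y+|P\setminus Q|$.

It remains to count matched pairs. Let $C$ be the first component in Kruskal's algorithm that contains both $i$ and $j$, and let $\Delta$ be the gap between its two parts. Then $d(i,j)\ge\Delta$, and $C$ has diameter at most $n\Delta$. Name the pair so that $i$ is in the part with fewer indices, breaking ties once for each $C$, and charge the pair to $(i,C)$. There are at most $N\log_2N$ possible labels $(i,C)$.

Suppose $(i,C)$ is charged in phases $k$ and $k'\ge k+2$, with partners $j$ and $j'$. Applying (3.6) after phase $k'-1$ gives

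$$|x_i^*|+|x_{j'}^*|\le nt_k\Delta,\qquad\text{whereas}\qquad |x_i^*|+|x_j^*|>2nt_k\Delta.$$

Hence $|x_j^*|-|x_{j'}^*|>t_k\,d(j,j')$. Since $j$ and $j'$ have the same type, $j$ was significant in phase $k$, a contradiction.

Each label is thus charged at most twice. As $K\ge1$, the number of phases is finite, and Lemma 3.1 identifies the output. □

## 4. Comparison Theorem

To compare the method with Gaussian elimination, we must implement it without forming whole vectors. Every system used above consists of $Ax+r=f$ (with $f=0$ in GROW), together with one equation per index:

$$x_i=a+b\theta\qquad\text{or}\qquad r_i=\kappa x_i+a+b\theta,\quad\kappa\ge0. \tag{4.1}$$

Such a system is nonsingular, because it reduces to a principal submatrix of $A$ plus a nonnegative diagonal. Each index also has a flag $\chi_i\in\{0,1\}$ and a counter, which is affine in $(x_i,r_i,\theta)$. An *update* changes the equation, flag or counter of one index.

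We distribute the indices over the nodes of a binary tree with $h=O(\log n)$ levels. Node $\nu$ owns a set $O_\nu$, and its subtree owns $I_\nu$. A *visit* to $\nu$ is made at a given $\theta$, after a visit to its parent in the same system. It returns $(x_i,r_i)$ for $i\in O_\nu$, together with the sums over $I_\nu$ of the counters and of $\chi_ir_i^2$.

**Lemma 4.1.** *After $O(nw^2h)$ operations of preprocessing, a visit costs $O(w^2)$ and an update costs $O(w^2h)$.*

*Proof.* Duplicate bags so that the decomposition tree has maximum degree three, and split it recursively at edges. If a piece has four boundary edges, separate them two and two. Otherwise leave at least a quarter of its bags on each side.

Let $I_\nu$ consist of the indices occurring only in the piece. Stop at single bags or when $|I_\nu|\le w$. The recursion has depth $O(\log n)$ and $O(nh/w)$ nodes. No edge of the graph of $A$ joins the sets of two siblings. Both $O_\nu$ and the set $\partial_\nu$ of outside indices adjacent to $I_\nu$ have size $O(w)$.

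The equations on $I_\nu$ determine $(x,r)_{I_\nu}=X_\nu\xi_\nu$, where $\xi_\nu=(x_{\partial_\nu},1,\theta)$. At $\nu$ we store the following objects, whose dimensions are $O(w)$:

* the system on $O_\nu$ after elimination of the children, and its inverse;
* the linear maps from $\xi_\nu$ to $(x,r)_{O_\nu}$ and to $A_{\partial_\nu I_\nu}x_{I_\nu}$;
* the two sums, as a linear and a quadratic form in $\xi_\nu$.

These come from the children's objects by a bounded number of matrix sums, products and inversions. This proves the bounds for preprocessing and visits.

An update affects only the owner of the index and its ancestors. It changes one equation, so each affected $X_\nu$ changes by rank at most one. Every stored matrix therefore changes by rank at most three.

Given factorisations of the changes at the children, the Sherman–Morrison formula and matrix–vector products give the new objects at $\nu$ in $O(w^2)$ operations. Their changes have bounded rank, and can be factorised afresh by elimination in $O(w^2)$ operations. □

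**Lemma 4.2.**

*(a) The flagged indices with $|r_i|>\eta$ can be listed with $O(h(1+\sum_i\chi_i|r_i|/\eta))$ visits. The number $R$ of Step 2 needs $O(h)$ visits.*

*(b) Suppose the counters start at zero and grow by $W$ in total, and that apart from alarms there are $m$ scheduled changes. Then the alarms can be provided with $O(Wh^2+m+1)$ visits.*

*Proof.* (a) Descend from a node only if its sum of squares exceeds $\eta^2$. Such a node has $\sum_{I_\nu}\chi_i|r_i|>\eta$, which bounds their number on each level.

For $R$, flag $P$. Always descend to the part, among $O_\nu$ and the two subtrees, with the largest mean of $\chi_ir_i^2$. Unless $r_P=0$, this finds $i\in P$ with $r_i^2\ge\|r_P\|_2^2/n$. Take $R=n|r_i|$.

(b) Advance $\theta$ until the root sum has grown by $1$, or until the next scheduled change or the endpoint. The root sum is affine in $\theta$, so this step is explicit. Then test the root.

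A tested node is *opened* if its sum has grown by at least $1/h$ since it was last opened. Opening a node reads its own counters and tests its children. A counter that is read raises an alarm if it has grown by at least $1$ since its last alarm.

Between the last opening of a node and the last opening of its parent, the node's sum grew by less than $1/h$. Summing along a path shows that, after testing, every counter is within $1$ of its last reading. One more step adds at most $1$, which gives the promised bound of $3$.

Each opening uses growth $1/h$, and all node sums together grow by at most $hW$. So there are at most $Wh^2$ openings. □

**Theorem 4.1.** *Let $A$ be an $H_+$-matrix of order $n\ge2$, given with a tree decomposition of width $w$. For any $f$ and any bounds, problem (1.2) can be solved exactly and deterministically in $O(nw^2\log^6n)$ arithmetic operations and comparisons. The implied constant is absolute.*

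*Proof.* The reduction of Lemma 2.1 and the construction of $d$ cost $O(nw^2\log n)$.

Keep two copies of the structure of Lemma 4.1, each with $P\cup Z$ pinned. The first serves SOLVE, and its counters are zero by default. The second serves GROW. It has right side zero, and its counters on $P$ are the residuals, measured in units of $\eta$. Each call starts by updating only the indices in $E$, $T$ or $J$. Its changes are undone when its output is no longer needed.

Keep $P\cup Z$ and $V_\pm$ in balanced search trees ordered along the line. Then $E$, the interpolated values and the points $i'$ are found in $O((1+|T|+Y)\log n)$ operations.

By (3.1), (3.3) and Lemmas 3.3, 3.4 and 4.2, one round takes $O((K\log n+Y)\log^3n)$ visits and $O((K\log n+Y)\log n)$ updates. A phase has $O(\log n)$ rounds.

In REGROUP, only indices of $E$ can move to $Z$. Since $x=0$ on $(P\cup Z)\setminus T$, we need only examine neighbour pairs that involve $T$ or are created by insertions and deletions. Each costs $O(h)$ visits, and Lemma 3.5 bounds the number of insertions and deletions. Afterwards both copies are updated to the new $P\cup Z$.

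By Theorem 3.1, the whole run uses $O(n\log^6n)$ visits and $O(n\log^4n)$ updates. Apply Lemma 4.1. □

For dense matrices we use the following result.

**Lemma 4.3.** [2] *A matrix of order $m$ that remains nonsingular under changes of single entries can be preprocessed in $O(m^{2.38})$ field operations, so that each change and each query for an entry of the inverse costs $O(m^{1.407})$.*

**Theorem 4.2.** *For every $H_+$-matrix of order $n$, a randomised algorithm solves (1.2) exactly, with probability at least $1-1/n$, in $O(n^{2.41})$ arithmetic operations, comparisons and square roots.*

*Proof.* Use a balanced tree with one index at each leaf, and draw $O(\log n)$ independent random sign vectors $\zeta$. Add unknowns for the constant $1$, for $\theta$, for the counters and the products $\chi_ir_i$, for all counter sums, and for all sums $\sum_{I_\nu}\zeta_i\chi_ir_i$.

This gives a nonsingular system $Sz=\mathbf e_1$ of order $O(n\log n)$. An update, or a new value of $\theta$, changes $O(1)$ entries of $S$. We pass between the two forms in (4.1) through an equation for $r_i-x_i$, which preserves nonsingularity.

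Let $X$ be the diagonal matrix selecting the unknowns $\chi_ir_i$. Every coordinate of $z$, and also $\sum_i\chi_ir_i^2=z^\top Xz$, is an entry of the inverse of

$$\begin{pmatrix}S&0\\-X&S^\top\end{pmatrix}.$$

So Lemma 4.3 supplies all linear quantities exactly, as well as $R=\sqrt n\,\|r^b_P\|_2$.

The sums of squares at the other nodes are needed only for listing. For any fixed state, the mean of the squared signed sums estimates each with relative error at most $1/2$, except with probability $n^{-c}$, where $c$ is any prescribed constant [1]. Descending whenever the estimate exceeds $\eta^2/2$ gives exactly the same list, with the same bound on visits.

The run with exact listing is deterministic and has polynomially many states. A union bound over those states shows that the randomised run coincides with it with probability at least $1-1/n$. Its cost is $n^{2.407}\log^{O(1)}n=O(n^{2.41})$. □

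## 5. Examples

The following examples are analytical. No numerical experiments are reported.

**Example 5.1.** Let

$$A=\begin{pmatrix}1+\alpha&-1\\-1&1+\alpha\end{pmatrix},\qquad\sigma=(+1,-1),$$

with $\alpha>0$ small. For $f=(1+2\alpha,-1)$ the solution is $\bigl(\tfrac{1+2\alpha}{1+\alpha},0\bigr)$. For $f=(1-2\alpha,-1)$ it is $\bigl(0,-\tfrac1{1+\alpha}\bigr)$.

Neither index can be decided until the residual is known to accuracy about $\alpha$, yet pinning both leaves a residual of order one. Algorithm 2.1 pins one index and makes the other its ward. The base residual is then $O(\alpha)$, and once the young marks expire, Step 2 passes directly to that scale.

**Example 5.2.** Take a five-point $M$-matrix discretisation of a double obstacle problem on a $k\times m$ grid, where $k\le m$. Theorem 4.1 gives the exact discrete solution in $O(k^3m\log^6(km))$ operations, whatever the contrast in the coefficients. Band elimination for the unconstrained system costs $O(k^3m)$.

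**Example 5.3.** The value of a discounted zero-sum stopping game with transition matrix $\mathcal P$ satisfies

$$x=\min(\overline x,\max(\underline x,\ f+\gamma\mathcal Px)).$$

This is (1.2) with $A=I-\gamma\mathcal P$. Theorems 4.1 and 4.2 apply uniformly for $0\le\gamma<1$.

## 6. Conclusion

For banded $H_+$-matrices, the complementarity problem with one-sided or two-sided bounds can be solved exactly within a polylogarithmic factor of the operation count of band elimination. The same bound holds with treewidth in place of bandwidth, and it requires neither symmetry nor any bound on conditioning. The constants and logarithmic factors have not been optimised. A stable floating-point implementation, and a bound matching the $O(n^{3/2})$ cost of nested dissection on planar meshes, are not obtained here.
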